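# A Short Consistency Proof for Binary Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that Binary Neighbor Compression, the prototype classifier of Zhong, Guo, Kumar, Yan, Simcha and Dhillon, is Bayes consistent. The proof has two steps. First, a single fixed grid compares the relaxed training objective with the true risk, for all hash functions and prototypes at once. Second, compactness shows that finitely many hyperplanes and prototypes come arbitrarily close to the Bayes risk. The only concentration tool is Hoeffding's inequality, and the approximation step needs only the regularity of Borel measures. We keep the original assumption and hyper-parameters. The argument also gives almost sure convergence in place of convergence in probability, and it allows the number of prototypes to grow arbitrarily slowly.

## 1 Introduction

A nearest neighbor classifier pays for every point it stores and for every distance it evaluates. Prototype methods such as [11] lower the first cost by keeping a few representatives. Hashing methods such as [9] lower the second by working with short codes. *Binary Neighbor Compression* (BNC), due to Zhong et al. [15], does both: it learns a linear hash function together with labeled binary prototypes. Their main theorem says that an exact minimizer of a relaxed training objective is Bayes consistent.

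Consistency is known for several related rules. These include margin-regularized 1-NN [10], prototype rules in metric spaces [6, 7], and majority voting in random hash buckets [4]. Closer to BNC are histogram rules on data-dependent partitions [12] and classifiers built on hyperplane arrangements [3, Chapter 30]. These results do not apply directly, because BNC is trained with tanh but predicts with sign. In particular, its training loss is not constant on the regions of the arrangement.

The only proof we know of the BNC theorem is the original one. It splits the excess risk into seven terms and compares the learned classifier with a Lipschitz classifier on a random subsample. It relies on Rademacher complexity, Talagrand's contraction lemma, complexity bounds for Lipschitz classes [5], a sphere covering theorem [2], and an approximation lemma from [10].

We prove the theorem without these tools or the subsample. The point is that the two difficulties, passing from tanh to sign and from sample to population, can be removed together by discarding thin slabs around the hashing hyperplanes. Outside the slabs, tanh is close to sign, and the code of a point does not change within a small grid cell. Hence the sample only needs to estimate the masses of unions of grid cells, and neither the hash functions nor the prototypes have to be counted.

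The ingredients have earlier sources. Proving generalization through a fixed partition is the method of Xu and Mannor [14], and our Lemma 1 is close to their pseudo-robustness bound. Discarding a neighborhood of the boundary is a classical way to obtain uniform laws of large numbers; see [13]. From [15] we reuse, with proofs, three elementary observations: the estimate for tanh outside the slabs, the integrality of the score, and the separation of unit vectors $\boldsymbol u,\boldsymbol v$ along $\boldsymbol u-\boldsymbol v$, which lets their codes serve as prototypes. Our contribution is to show that so little is enough.

Section 2 recalls the model. Section 3 states the theorem and reduces it to two lemmata, and Section 4 concludes. Appendix A contains the complete proofs.

## 2 Binary Neighbor Compression (BNC)

We use the two-class setting of the theorem in [15]. Let $d\ge2$, and let $(\boldsymbol x_1,y_1),(\boldsymbol x_2,y_2),\dots$ be independent draws from a distribution $\mathbb P$ on $\mathcal S^{d-1}\times\{-1,1\}$. (The case $d=1$ does not arise, since the number of bits in [15] has a factor $\log d$.) We write $\hat{\mathbb P}$ for the empirical distribution of the first $N$ pairs.

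A pair $(W,B)$ is *feasible* if $W\in\mathbb R^{r\times d}$ has unit rows $\boldsymbol w_1^T,\dots,\boldsymbol w_r^T$ and $B=[\boldsymbol b_1,\dots,\boldsymbol b_m]\in\{-1,1\}^{r\times m}$. The *code* of $\boldsymbol x$ is $\operatorname{sign}(W\boldsymbol x)$, with $\operatorname{sign}(0)=1$. Prototype $\boldsymbol b_j$ carries a label $z_j$, assigned before optimization in proportion to the class sizes. That is, if $N_y$ training points have label $y$, then the number $m_y$ of prototypes with that label is $mN_y/N$, rounded up or down.

Given an offset $\nu>0$, the classifier predicts the sign of

$$
f_{W,B}(\boldsymbol x)=\max_{j:z_j=1}\operatorname{sign}(W\boldsymbol x)^T\boldsymbol b_j-\max_{j:z_j=-1}\operatorname{sign}(W\boldsymbol x)^T\boldsymbol b_j-\nu, \tag{1}
$$

where an empty maximum is $-\infty$. The relaxed score $\tilde f_{W,B}$ is given by the same formula with $\tanh(\gamma W\boldsymbol x)$ in place of $\operatorname{sign}(W\boldsymbol x)$. The training objective is

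$$
F(W,B)=\frac1N\sum_{i=1}^N\Phi\big(y_i\tilde f_{W,B}(\boldsymbol x_i)\big), \tag{2}
$$

where the ramp loss $\Phi(u)$ equals $1$ for $u\le\alpha(1-\xi)$, equals $0$ for $u\ge\alpha$, and is linear in between. When $0<\alpha\le\frac12$ and $0<\xi\le1$, it satisfies

$$
0\le\Phi\le1,\qquad \Phi(u)=1\ \text{ for } u\le0,\qquad \Phi(u)=0\ \text{ for } u\ge\tfrac12. \tag{3}
$$

We use no other property of $\Phi$.

## 3 Consistency Analysis

For a score $f$, define the risk and the risk at margin one by

$$
R(f)=\mathbb P[yf(\boldsymbol x)<0],\qquad R_1(f)=\mathbb P[yf(\boldsymbol x)<1].
$$

The Bayes risk $R^*$ is the infimum of $R(f)$ over Borel scores that never vanish. (This restriction is implicit in [15], as the zero score would otherwise have no errors.) The following is the assumption made there.

**Assumption 1.** *There is a constant $C_1$ such that $\mathbb P[|\boldsymbol w^T\boldsymbol x|\le\theta]\le C_1\theta$ for all unit vectors $\boldsymbol w$ and all $\theta>0$.*

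Let $(W^*,B^*)$ be any minimizer of $F$ among feasible pairs. One exists by continuity and compactness.

**Theorem 1.** *Fix $\beta\in(0,1]$ and positive constants $c_1,c_2,c_3$, which may depend on $d$. Take*

$$
r=c_1N^{\frac1{16d}},\quad m=\beta N,\quad \alpha=\nu=32N^{-\frac1{16d^2}},\quad \gamma=c_2N^{\frac3{32d}},\quad \xi=c_3N^{-\frac1{32d}},
$$

*with $r$ and $m$ rounded to integers. If Assumption 1 holds, then $R(f_{W^*,B^*})\to R^*$ almost surely, and hence in probability, as $N\to\infty$.*

**Remark:** The choice $c_1=C2^{-d}d^{3/2}\log d$ gives Theorem 1 of [15]. Our proof uses $m=\beta N$ only through $m\to\infty$, so the compression ratio may tend to zero. It also applies to any feasible pair whose objective is within $o(1)$ of the minimum.

**Remark:** Our objective (2) is Eq. (9) of [15]. Eqs. (3)–(4) of that paper place the offset differently, which replaces $\Phi(u)$ by $\Phi(u-2\nu)$ on negative examples. This loss also satisfies our Eq. (3) once $\alpha+2\nu\le\frac12$, so the proof covers both versions.

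**Proof Sketch.** For a suitable comparison pair $(W^\circ,B^\circ)$ and small errors $\epsilon,\eta$, we establish

$$
\begin{aligned}
R(f_{W^*,B^*})&\le F(W^*,B^*)+\epsilon &&\text{(4a)}\\
&\le F(W^\circ,B^\circ)+\epsilon &&\text{(4b)}\\
&\le R_1(f_{W^\circ,B^\circ})+2\epsilon &&\text{(4c)}\\
&\le R^*+\eta+2\epsilon. &&\text{(4d)}
\end{aligned}
$$

Line (4b) is the optimality of $(W^*,B^*)$. The two lemmata below supply the other lines, and Appendix A.1 checks their hypotheses. Both lemmata are stated under Assumption 1.

**Lemma 1** (Bounds for Eqs. (4a) and (4c))**.** *Suppose that Eq. (3) holds and that $\theta>0$ satisfies $4re^{-2\gamma\theta}\le\nu\le\frac12$. Put*

$$
K=2\lceil2\sqrt d/\theta\rceil^d,\qquad \epsilon=2C_1r\theta+N^{-1/4}.
$$

*With probability at least $1-2^Ke^{-2\sqrt N}$ over the sample,*

$$
R(f_{W,B})-\epsilon\le F(W,B)\le R_1(f_{W,B})+\epsilon \tag{5}
$$

*simultaneously for all feasible $(W,B)$ and all prototype labelings in which both labels occur.*

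**Lemma 2** (Bound for Eq. (4d))**.** *For each $\eta>0$ there is an integer $q$, depending only on $\mathbb P$ and $\eta$, with the following property. Whenever $r\ge q$, $\min\{m_1,m_{-1}\}\ge2^q$ and $0<\nu\le1$, some feasible pair satisfies $R_1(f_{W^\circ,B^\circ})\le R^*+\eta$.*

## 4 Conclusion and Future Work

The consistency of BNC follows from one grid and one compactness argument. The number of prototypes does not enter the estimation error, and the slope of the ramp loss plays no role. Like the original theorem, ours concerns global optimization of the objective. It does not settle whether the stochastic gradient algorithm of [15] is consistent.

# Appendix

## A Proofs

Besides the strong law of large numbers and the Borel–Cantelli lemma, we use two standard facts.

- *Hoeffding's inequality* [8]. For a fixed Borel set $U$ and $t>0$, the event $\hat{\mathbb P}[U]<\mathbb P[U]-t$ has probability at most $e^{-2Nt^2}$.
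- *Regularity* [1, Theorem 1.1]. For a Borel probability measure on a compact metric space, the measure of a Borel set is the supremum of the measures of its compact subsets.

### A.1 Proof of Theorem 1

*Proof.* If one label has probability one, then almost surely all prototypes carry it, and $R(f_{W^*,B^*})=0=R^*$. Otherwise the strong law gives $m_1,m_{-1}\to\infty$ almost surely.

Take $\theta=N^{-\frac5{64d}}$. Then

$$
r\theta=O\big(N^{-\frac1{64d}}\big),\qquad \gamma\theta=c_2N^{\frac1{64d}},\qquad K=O\big(N^{\frac5{64}}\big).
$$

The first relation gives $\epsilon\to0$. By the second, $4re^{-2\gamma\theta}$ decays faster than any power of $N$, so it is eventually at most $\nu$. As $\alpha,\nu,\xi\to0$, Lemma 1 applies for all large $N$. By the third relation, its failure probabilities are summable. Hence, by Borel–Cantelli, almost surely Eq. (5) holds for all large $N$.

Fix a sample sequence for which both almost sure statements hold, and let $\eta>0$. Since $r\to\infty$, Lemma 2 also applies for all large $N$. The chain (4a)–(4d) then gives $\limsup_N R(f_{W^*,B^*})\le R^*+\eta$. For large $N$ the score $f_{W^*,B^*}$ takes values in $\mathbb Z-\nu$ and never vanishes, so $R(f_{W^*,B^*})\ge R^*$. Letting $\eta\to0$ proves the theorem. □

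### A.2 Proof of Lemma 1

*Proof.* Partition $[-1,1]^d$ into $\lceil2\sqrt d/\theta\rceil^d$ cubes of diameter at most $\theta$. A *cell* is a set $(Q\cap\mathcal S^{d-1})\times\{y\}$, where $Q$ is one of these cubes and $y=\pm1$. There are at most $2^K$ unions of cells. By Hoeffding's inequality and a union bound, with probability at least $1-2^Ke^{-2\sqrt N}$,

$$
\hat{\mathbb P}[U]\ge\mathbb P[U]-N^{-1/4}\quad\text{for every union of cells }U. \tag{6}
$$

The rest of the proof is deterministic. Assume Eq. (6), fix $(W,B)$ and the prototype labels, and write $f=f_{W,B}$ and $\tilde f=\tilde f_{W,B}$. Let $\delta(\boldsymbol x)=\min_k|\boldsymbol w_k^T\boldsymbol x|$ be the distance to the nearest hashing hyperplane.

Let $E$ be any set of pairs $(\boldsymbol x,y)$ whose membership depends only on $y$ and the code of $\boldsymbol x$. Let $U$ be the union of the cells that meet $E\cap\{\delta>2\theta\}$. Within a cell, the label is constant and each $\boldsymbol w_k^T\boldsymbol x$ varies by at most $\theta$. So on each cell of $U$ the code is constant and $\delta>\theta$. Therefore

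$$
E\cap\{\delta>2\theta\}\subseteq U\subseteq E\cap\{\delta>\theta\}.
$$

Assumption 1 gives $\mathbb P[\delta\le2\theta]\le2C_1r\theta$, and Eq. (6) now yields

$$
\hat{\mathbb P}\big[E\cap\{\delta>\theta\}\big]\ge\mathbb P[U]-N^{-1/4}\ge\mathbb P[E]-\epsilon. \tag{7}
$$

Next, $0\le1-\tanh t\le2e^{-2t}$ for $t\ge0$. Thus if $\delta(\boldsymbol x)>\theta$, the relaxation changes every inner product in Eq. (1), and hence each of the two maxima, by at most $2re^{-2\gamma\theta}$. It follows that

$$
|f-\tilde f|\le4re^{-2\gamma\theta}\le\nu\quad\text{on }\{\delta>\theta\}. \tag{8}
$$

We apply Eqs. (7) and (8) to two sets $E$.

- Let $E=\{yf<0\}$. Since $f$ takes values in $\mathbb Z-\nu$ and $\nu\le\frac12$, we have $|f|\ge\nu$. On $E\cap\{\delta>\theta\}$ this gives $y\tilde f\le0$, so $\Phi(y\tilde f)=1$. Hence $F(W,B)\ge R(f)-\epsilon$.
- Let $E=\{yf\ge1\}$. On $E\cap\{\delta>\theta\}$ we have $y\tilde f\ge1-\nu\ge\frac12$, so $\Phi(y\tilde f)=0$. Hence $1-F(W,B)\ge1-R_1(f)-\epsilon$.

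These are the two inequalities of Eq. (5). □

### A.3 Proof of Lemma 2

*Proof.* Choose a Borel classifier $h:\mathcal S^{d-1}\to\{-1,1\}$ with $R(h)\le R^*+\eta/2$. Every point of the sphere lies on a hyperplane through the origin, so it has mass zero by Assumption 1. After changing $h$ at a point if necessary, we may therefore assume that it takes both values. By regularity, there are nonempty compact sets $A_1\subseteq\{h=1\}$ and $A_{-1}\subseteq\{h=-1\}$ whose union has mass at least $1-\eta/2$. Thus a random pair $(\boldsymbol x,y)$ satisfies

$$
\mathbb P[\boldsymbol x\notin A_y]\le R^*+\eta. \tag{9}
$$

For $(\boldsymbol u,\boldsymbol v)\in A_1\times A_{-1}$, the unit vector $\boldsymbol w=(\boldsymbol u-\boldsymbol v)/\|\boldsymbol u-\boldsymbol v\|$ satisfies

$$
\boldsymbol w^T\boldsymbol u=-\boldsymbol w^T\boldsymbol v=\tfrac12\|\boldsymbol u-\boldsymbol v\|>0.
$$

So the open sets $\{(\boldsymbol u,\boldsymbol v):\boldsymbol w^T\boldsymbol u>0>\boldsymbol w^T\boldsymbol v\}$, indexed by unit vectors $\boldsymbol w$, cover the compact set $A_1\times A_{-1}$. Take a finite subcover, indexed by $\boldsymbol w_1,\dots,\boldsymbol w_q$.

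Let $W^\circ$ have these vectors as rows, repeating one of them to reach $r$ rows. Then at most $2^q$ codes occur, and no point of $A_1$ shares its code with a point of $A_{-1}$. Let the prototypes of label $y$ in $B^\circ$ be the codes of the points of $A_y$, repeating one of them to fill all $m_y$ places.

If $\boldsymbol x\in A_y$, its code has inner product $r$ with some prototype of label $y$, and at most $r-2$ with every prototype of label $-y$. Hence $yf_{W^\circ,B^\circ}(\boldsymbol x)\ge2-\nu\ge1$. By Eq. (9), $R_1(f_{W^\circ,B^\circ})\le R^*+\eta$. □
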